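# Stalling eigenvalues and sharp convergence rates for maximum quasi-likelihood estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** General convergence rates for maximum quasi-likelihood estimators (MQLEs) under adaptive design exceed the fixed-design rate by a logarithmic factor. We determine when this factor is really present. Call a period in which some eigenvalue of the design matrix at most doubles a *stall*, and measure its length by the logarithmic growth of a larger eigenvalue. For any prescribed growth of the eigenvalues, subject to a doubling condition on the smallest, the worst-case factor in the mean square rate is the length of the longest stall, up to constants. In the almost sure rate an iterated logarithm is added. In particular, if every eigenvalue has the order of a power of $n$, then the logarithm disappears and the classical law of the iterated logarithm holds with its exact constant, without any condition on the eigenvectors. We also find the sharp dependence of the rate on the second smallest eigenvalue.

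*AMS subject classifications:* 62F12, 62J12, 60F15.

*Keywords:* Quasi-likelihood estimation, adaptive design, mean square convergence rates, law of the iterated logarithm.

## 1. Introduction

### 1.1. Motivation

Consider observations $y_i=h(x_i^T\beta^{(0)})+e_i$, where each design vector $x_i\in\mathbb R^d$ may depend on earlier data. Given a variance function $v$, an MQLE $\hat\beta_n$ of $\beta^{(0)}$ is a root of

$$l_n(\beta)=\sum_{i=1}^n g(x_i^T\beta)\,x_i\,\big(y_i-h(x_i^T\beta)\big),\qquad g=\dot h/(v\circ h).$$

Let $L_1(n)$ and $L_2(n)$ be non-random lower bounds for the two smallest eigenvalues of $P_n=\sum_{i\le n}x_ix_i^T$. Assuming $L_1(n)\ge cn^\alpha$ with $\alpha>1/2$, den Boer and Zwart (2014) proved that

$$E\big[\|\hat\beta_n-\beta^{(0)}\|^2\mathbf 1_{n>N_\rho}\big]=O\Big(\frac{\log n}{L_1(n)}+\frac{n(d-1)^2}{L_1(n)L_2(n)}\Big),\tag{1}$$

where $N_\rho$ is the last time at which $l_n$ has no root within distance $\rho$ of $\beta^{(0)}$.

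The bound (1) is unusual because it involves an interior eigenvalue. For least squares with a fixed design, the smallest eigenvalue alone determines the order of the mean square error. This suggests a question: *do the other eigenvalues really matter under adaptive design, and what is the rate if the growth of all of them is known?*

We show that they do matter, already for least squares, and that they matter through their history.

### 1.2. Literature

Earlier results can be grouped by the information about $P_n$ that they use.

1. *The extreme eigenvalues.* Lai and Wei (1982) show that the squared least-squares error is $O(\log\lambda_{\max}(P_n)/\lambda_{\min}(P_n))$ a.s. They also construct a feedback design for which this ratio stays of constant order and consistency fails. MQLEs are treated by Chen et al. (1999), Chang (1999) and Yin et al. (2008); den Boer and Zwart (2014) compare these results and discuss gaps in some of the proofs.

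2. *The spectrum at the current time.* Self-normalized inequalities bound the squared normalized score by a log-determinant (de la Peña et al., 2009), or by an iterated logarithm plus the logarithm of the condition number (Whitehouse et al., 2023). For bounded increments, Janz (2026) obtains the asymptotic bound $2\log\log\lambda_{\min}(V)+\log\det(V/\lambda_{\min}(V))$, where $V$ is the predictable covariance. All these bounds have order $\log n$ as soon as two eigenvalues grow like different powers of $n$. Lower bounds of Lattimore (2023), Whitehouse et al. (2023) and Khamaru et al. (2021) show that a logarithmic price for adaptivity cannot be avoided in general.

3. *Information about directions.* The logarithm can be removed when $P_n$ is comparable to a non-random matrix, since that matrix can serve as a regularizer. Koval' (2002) gives a law of the iterated logarithm (LIL) for independent summands under matrix normalization. Wei (1985) studies consistency when a reparametrization makes the regressors weakly correlated.

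We use eigenvalues only, but along the whole path. To our knowledge, the resulting rates are new also for least squares.

### 1.3. Assumptions and contributions

Let $(\mathcal F_i)$ be a filtration. The $x_i$ are predictable and bounded, and we scale them so that $\|x_i\|\le1$. The $e_i$ are martingale differences with $E[e_i^2\mid\mathcal F_{i-1}]\le\sigma^2$ a.s. The functions $h$ and $v$ are of class $C^3$, with $\dot h>0$ and $v\circ h>0$. For the a.s. results only, we assume that for some constants $r>2$ and $\sigma_r<\infty$,

$$E[|e_i|^r\mid\mathcal F_{i-1}]\le\sigma_r\quad\text{a.s. for all } i.\tag{2}$$

Write $V_n=I+P_n$, and let $\lambda_1(n)\le\dots\le\lambda_d(n)$ be its eigenvalues. A *profile* is a tuple $\Lambda$ of functions $\Lambda_1\le\dots\le\Lambda_d$ on $\{0,1,\dots\}$ with

$$\Lambda_j(0)=1,\qquad 0\le\Lambda_j(t+1)-\Lambda_j(t)\le1 .$$

By Weyl's inequalities, $\lambda=(\lambda_1,\dots,\lambda_d)$ is a random profile. The design *follows* a non-random profile $\Lambda$ with *tolerance* $K\ge1$ up to time $n$ if

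$$\Lambda_j(t)/K\le\lambda_j(t)\le K\Lambda_j(t)\quad\text{a.s., for all } j \text{ and all } t\le n.$$

If no time is mentioned, this is required for all $t$.

A *stall* of $\Lambda$ consists of indices $j<k$ and times $s\le t$ such that $\Lambda_j(t)\le2\Lambda_j(s)$. Its *length* is $\log(\Lambda_k(t)/\Lambda_k(s))$. The length of the longest stall up to time $n$ is

$$H_\Lambda(n)=\max\Big\{\log\frac{\Lambda_k(t)}{\Lambda_k(s)}\ :\ j<k,\ \ s\le t\le n,\ \ \Lambda_j(t)\le2\Lambda_j(s)\Big\}.\tag{3}$$

We define $H^*_\Lambda(n)$ in the same way with $j\ne k$ in place of $j<k$. Both are zero if $d=1$. The quantities $H_\lambda(n)$ and $H_\lambda^*(n)$ can be computed from the observed design.

To cover multiple roots and non-existence together, fix a small $\rho>0$, let $B_\rho$ be the closed ball of radius $\rho$ around $\beta^{(0)}$, and put

$$\Delta_n=\sup\{\|\beta-\beta^{(0)}\|:\beta\in B_\rho,\ l_n(\beta)=0\},$$

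with $\Delta_n=\rho$ if there is no such root. Then $E[\Delta_n^2]$ dominates the left side of (1) for every choice of root in $B_\rho$. Our results are the following.

1. If the design follows $\Lambda$, then $E[\Delta_n^2]=O\big((1+H_\Lambda(n))/\Lambda_1(n)\big)$ (Theorem 1).

2. For every design with $\lambda_1(n)\to\infty$, Theorem 2 gives
$$\Delta_n^2=O\Big(\frac{H_\lambda(n)+\log\log\lambda_1(n)}{\lambda_1(n)}\Big)\quad\text{a.s.}$$

3. If $H^*_\lambda(n)=o(\log\log\lambda_1(n))$ and the variance function is correct, then the MQLE satisfies the classical LIL with its exact constant (Theorem 3).

4. The rates in 1 and 2 are attained along a subsequence for *every* profile with $\Lambda_1(t)\to\infty$ and $\Lambda_1(2t)=O(\Lambda_1(t))$ (Theorem 4 and Corollary 2).

5. If $\lambda_1(n)\asymp n^\alpha$ with $0<\alpha\le1$ and $L_2(n)/n$ is nonincreasing, then the right side of (1) can be replaced by
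$$\frac{1+\log(n/L_2(n))}{n^\alpha}.\tag{4}$$
This is sharp for $d\ge3$ (Corollaries 1 and 3).

Unlike (1), our mean square results use upper bounds on eigenvalues as well as lower bounds. Lower bounds alone do not exclude stalls.

### 1.4. Applications

The following examples are read off from (3). In each of them $0<\alpha<1$.

| Orders of the eigenvalues | Order of $1+H_\Lambda(n)$ |
|---|---|
| $n^{\alpha_1},\dots,n^{\alpha_d}$, with all $\alpha_j>0$ | $1$ |
| $\exp((\log n)^\alpha),\ n$ | $(\log n)^{1-\alpha}$ |
| $(\log n)^2,\ n$ | $\log n$ |
| $n^\alpha,\ \Lambda_2,\ n$, with $\Lambda_2$ constant on $[n^\alpha,n]$ for a sparse set of $n$ | $\log n$ along that set |

The first and last rows show that even the full paths of the two extreme eigenvalues do not determine the worst-case rate.

In single-product dynamic pricing, $x_i$ is a fixed multiple of $(1,p_i)^T$, with bounded prices $p_i$. The eigenvalues of $P_n$ then have the orders of $\sum_{i\le n}(p_i-\bar p_n)^2$ and $n$. Suppose that a policy keeps this sum between two constant multiples of $\sqrt n$. Theorem 1 then gives $\sum_{n\le T}E[\Delta_n^2]=O(\sqrt T)$, for every link and however the prices react to the data.

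The same holds with several products, if $d-1$ eigenvalues have order $\sqrt n$ and the largest has order $n$. In that case the right side of (1) does not tend to zero.

### 1.5. Organization of the paper

Section 2 states the upper bounds and Section 3 the lower bounds. Both are proved in Section 4, with the help of three lemmas from the appendix.

**Notation.** The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\le\dots\le\lambda_d(M)$. The symbol $\preceq$ denotes the positive semidefinite order, $\|z\|_M=(z^TMz)^{1/2}$, and $\|\cdot\|_F$ is the Frobenius norm. Entries are written $z[i]$ and $M[i,j]$, and $u_1,\dots,u_d$ is the standard basis. The constants $C_d$ depend only on $d$. In the upper bounds, $C$ depends only on $d,\sigma,h,v$ and $\beta^{(0)}$. Constants may change between occurrences.

## 2. Results for general link functions

Our starting point is an inequality for matrices. For positive definite $M$ with orthonormal eigenvectors $f_1,\dots,f_d$, chosen measurably, define the seminorms

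$$|z|_{M,j}=\Big(\sum_{k\ge j}\frac{(f_k^Tz)^2}{\lambda_k(M)}\Big)^{1/2}.$$

Thus $|z|_{M,1}=\|z\|_{M^{-1}}$ and $|z|_{M,d+1}=0$.

**Lemma 1.** *If $0\prec M\preceq M'$, then for all $z$ and $j$,*

$$|z|_{M',j}\le|z|_{M,j+1}+\Big(\frac{\lambda_j(M)}{\lambda_j(M')}\Big)^{1/2}|z|_{M,1}.\tag{5}$$

*Consequently, if $M_0\succeq M_1\succeq\dots\succeq M_d\succ0$, then*

$$\|z\|_{M_0^{-1}}\le\sum_{j=1}^d\Big(\frac{\lambda_j(M_j)}{\lambda_j(M_{j-1})}\Big)^{1/2}\,\|z\|_{M_d^{-1}}.\tag{6}$$

By (6), if the eigenvalues each grow by a large factor in turn, starting with the largest, then the matrix has grown in every direction. Noise collected before that period has then become negligible. The next proposition quantifies this.

**Proposition 1.** *Let $(\xi_i)$ be martingale differences with $E[\xi_i^2\mid\mathcal F_{i-1}]\le1$. Put $S_n=\sum_{i\le n}x_i\xi_i$ and $Q_n=\|S_n\|^2_{V_n^{-1}}$.*

*(i) If the design follows $\Lambda$ with tolerance $K$ up to time $n$, then*
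$$E[Q_n]\le C_d(1+\log K)(1+H_\Lambda(n)).$$

*(ii) If $(\xi_i)$ satisfies (2) and $\lambda_1(n)\to\infty$ a.s., then*
$$\limsup_{n\to\infty}\frac{Q_n}{H_\lambda(n)+\log\log\lambda_1(n)}\le C_d\quad\text{a.s.}$$

*(iii) If, in addition to the assumptions of (ii), $H^*_\lambda(n)=o(\log\log\lambda_1(n))$ a.s., then*
$$\limsup_{n\to\infty}\frac{Q_n}{2\log\log\lambda_1(n)}\le1\quad\text{a.s.}$$

To pass from the score to its roots, we control the observed information $F_n(\beta)=-\partial l_n(\beta)/\partial\beta^T$. Put $w_i=(g\dot h)(x_i^T\beta^{(0)})$. These weights lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$. Write $\mathcal I_n=\sum_{i\le n}w_ix_ix_i^T$.

**Lemma 2.** *There are a constant $\rho_0\in(0,1]$ and random variables $Y_n\ge0$ with the following properties.*

*(i) For all $\mu,\epsilon>0$, $\ P(\exists n:\lambda_1(n)\ge\mu,\ Y_n>\epsilon)\le C/(\mu\epsilon^2)$.*

*(ii) If $\|\beta-\beta^{(0)}\|\le1$, then $\|V_n^{-1/2}(F_n(\beta)-\mathcal I_n)V_n^{-1/2}\|\le C(Y_n+\|\beta-\beta^{(0)}\|)$.*

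*(iii) If $\rho\le\rho_0$, $Y_n\le\rho_0$ and $\lambda_1(n)\ge2$, then $l_n$ has at most one root in $B_\rho$, and*
$$\Delta_n^2\le C\,\|l_n(\beta^{(0)})\|^2_{V_n^{-1}}/\lambda_1(n).$$

From here on, $0<\rho\le\rho_0$. Our first theorem gives the mean square rate.

**Theorem 1.** *Suppose that the design follows $\Lambda$ with tolerance $K$ up to time $n$. If $L>0$ is non-random and $\lambda_1(n)\ge L$ a.s., then*

$$E[\Delta_n^2]\le C\,\frac{(1+\log K)(1+H_\Lambda(n))}{L}.$$

*In particular, this holds with $L=\Lambda_1(n)/K$.*

The logarithmic dependence on $K$ allows us to treat eigenvalues for which only a lower bound is known.

**Corollary 1.** *Let $d\ge2$ and $0<\alpha\le1$. Suppose that a.s., for all $n\ge n_0$,*

$$cn^\alpha\le\lambda_1(P_n)\le c'n^\alpha,\qquad\lambda_2(P_n)\ge L_2(n)>0,$$

*where $c,c'>0$, $n_0$ and $L_2$ are non-random and $L_2(n)/n$ is nonincreasing. Then*

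$$E[\Delta_n^2]=O\Big(\frac{1+\log(n/L_2(n))}{n^\alpha}\Big).$$

The a.s. results need no non-random profile.

**Theorem 2.** *If (2) holds and $\lambda_1(n)\to\infty$ a.s., then*

$$\limsup_{n\to\infty}\frac{\lambda_1(n)\,\Delta_n^2}{H_\lambda(n)+\log\log\lambda_1(n)}\le C\quad\text{a.s.}$$

**Remark 1.** Since $H_\lambda(n)\le\log\lambda_d(n)$, Theorem 2 contains the Lai–Wei rate for bounded designs under (2), for every link. It also remains true with $\log(\lambda_d(n)/\lambda_1(n))$ in place of $H_\lambda(n)$: use Lemma 4(ii) with $\tau_m=0$ and $m=\lfloor\log_2\lambda_1(n)\rfloor$. That variant has the order of the bounds of Whitehouse et al. (2023) and Janz (2026). Their bounds have explicit constants and are not restricted to increments of the form $x_ie_i$.

**Theorem 3.** *Assume (2) and $E[e_i^2\mid\mathcal F_{i-1}]=v(h(x_i^T\beta^{(0)}))$. Suppose that a.s. $\lambda_1(n)\to\infty$ and $H^*_\lambda(n)=o(\log\log\lambda_1(n))$. Then a.s. $l_n$ has a unique root $\hat\beta_n\in B_\rho$ for all large $n$, and*

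$$\limsup_{n\to\infty}\frac{(\hat\beta_n-\beta^{(0)})^T\mathcal I_n(\hat\beta_n-\beta^{(0)})}{2\log\log\lambda_1(n)}=1\quad\text{a.s.}\tag{7}$$

*The conditions on the design hold if $\lambda_j(n)=n^{\alpha_j}(\log n)^{o(1)}$ a.s. for each $j$, where the exponents $\alpha_j\in(0,1]$ may be random.*

## 3. Results for the identity link

In this section $h(z)=z$, $v\equiv1$, and the $e_i$ are independent standard normal variables. The MQLE is then the least-squares estimator. When $\lambda_1(n)\ge2$ we have $\|\hat\beta_n-\beta^{(0)}\|^2\le4Q_n/\lambda_1(n)$, with $\xi_i=e_i$. By Proposition 1, the upper bounds of Section 2 therefore hold for the untruncated error at those times.

We consider profiles that satisfy, for some constant $\kappa$,

$$\Lambda_1(t)\to\infty,\qquad\Lambda_1(2t)\le\kappa\Lambda_1(t)\ \text{ for all } t.\tag{8}$$

The next theorem shows that long stalls of any eigenvalue can be converted into bias.

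**Theorem 4.** *There are constants $K_d$ and $c=c(d,\kappa)>0$ with the following property. Let $\Lambda$ satisfy (8), and let a sequence of its stalls be given, with end times $t_a$ and lengths $H_a\to\infty$. After passing to a subsequence, there are times $n_a\le t_a$ with $n_a\to\infty$, and a single adaptive design following $\Lambda$ with tolerance $K_d$, such that*

$$\|E[\hat\beta_{n_a}]-\beta^{(0)}\|^2\ge cH_a/\Lambda_1(n_a)\quad\text{for all } a,$$

*and a.s. $\|\hat\beta_{n_a}-\beta^{(0)}\|^2\ge cH_a/\Lambda_1(n_a)$ for all large $a$.*

It follows that Theorems 1 and 2 are sharp for each such profile.

**Corollary 2.** *Let $\Lambda$ satisfy (8). Each of the following holds for some design that follows $\Lambda$ with tolerance $K_d$:*

$$\text{(i)}\quad\limsup_{n\to\infty}\frac{\Lambda_1(n)\,E\|\hat\beta_n-\beta^{(0)}\|^2}{1+H_\Lambda(n)}>0;$$

$$\text{(ii)}\quad\limsup_{n\to\infty}\frac{\Lambda_1(n)\,\|\hat\beta_n-\beta^{(0)}\|^2}{H_\Lambda(n)+\log\log\Lambda_1(n)}\ge c(d,\kappa)>0\quad\text{a.s.}$$

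*In particular, the mean square error is $O(1/\Lambda_1(n))$ for all designs following $\Lambda$ if and only if $H_\Lambda$ is bounded.*

The rate (4) is sharp as well.

**Corollary 3.** *Let $d\ge3$ and $0<\alpha<1$. Let $L_2(n)\ge n^\alpha$ be nondecreasing, with $L_2(n)/n$ decreasing to zero. Then some design satisfies the assumptions of Corollary 1 and*

$$\limsup_{n\to\infty}\frac{n^\alpha\,E\|\hat\beta_n-\beta^{(0)}\|^2}{\log(n/L_2(n))}>0.$$

**Remark 2.** The factor $(\log n)^{o(1)}$ in Theorem 3 cannot be replaced by $(\log n)^{O(1)}$. Take $d=2$ and $\Lambda_2(t)=1+t$. Let $\Lambda_1$ alternately grow in proportion to $1+t$ until it exceeds $(1+t)^{1/2}(\log(3+t))^A$, and stay constant until it is below $(1+t)^{1/2}$. Then $\kappa=2$, and $H_\Lambda(n)\ge A\log\log n$ infinitely often. For large $A$, the design from Corollary 2(ii) violates (7).

**Remark 3.** The design in Theorem 4 feeds the average of past errors back into a regressor. This idea comes from the counterexample of Lai and Wei (1982). We arrange the feedback so that it respects a given profile surely, and then move the resulting bias to the smallest eigenvalue. As in their example, the design is built for a given $\beta^{(0)}$. Our lower bounds concern the MQLE and are not minimax bounds over all estimators.

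## 4. Proofs

**Proof of Lemma 1.** Write $z=z_++z_-$, where $z_+$ is the projection of $z$ on the eigenvectors of $M$ with index larger than $j$. Then

$$|z_+|_{M',j}\le\|z_+\|_{(M')^{-1}}\le\|z_+\|_{M^{-1}}=|z|_{M,j+1},$$

and

$$|z_-|_{M',j}^2\le\frac{\|z_-\|^2}{\lambda_j(M')}\le\frac{\lambda_j(M)}{\lambda_j(M')}|z|^2_{M,1}.$$

This gives (5). For (6), apply (5) to $(M,M')=(M_j,M_{j-1})$ for $j=1,\dots,d$, and use $|z|_{M_j,1}\le\|z\|_{M_d^{-1}}$. ∎

**Proof of Proposition 1.** For $s\le t$ and $\mu>0$, define

$$G(s,t,\mu)=\|S_t-S_s\|^2_{(V_t+\mu I)^{-1}},\qquad D(s,t,\mu)=\log\frac{\det(V_t+\mu I)}{\det(V_s+\mu I)}.\tag{9}$$

Put $Z_j(t)=|S_t|_{V_t,j}$, so that $Q_t=Z_1(t)^2$. If $\mu\le\lambda_j(t)$, then $|S_t-S_s|^2_{V_t,j}\le2G(s,t,\mu)$. Applying (5) to $S_s$, we obtain

$$Z_j(t)\le Z_{j+1}(s)+\Big(\frac{\lambda_j(s)}{\lambda_j(t)}\Big)^{1/2}Z_1(s)+\sqrt{2G(s,t,\mu)}.\tag{10}$$

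Separating the eigenvalues with index at most $j$ from the others gives

$$D(s,t,\mu)\le j\log\Big(1+\frac{\lambda_j(t)}\mu\Big)+\sum_{k>j}\log\frac{\lambda_k(t)}{\lambda_k(s)}.\tag{11}$$

We also use the following fact, which follows by summing over $j$. For finite numbers $z_1,\dots,z_d$ and $z_{d+1}=0$,

$$z_j\le z_{j+1}+\frac{z_1}{2d}+b\ \text{ for all } j\le d\quad\Longrightarrow\quad z_1\le2db.\tag{12}$$

*(i)* Fix $j$ and $t\le n$, and let $\mu=\Lambda_j(t)/K\le\lambda_j(t)$. Let $s$ be the largest time in $[0,t]$ with $K\Lambda_j(s)\le\mu/(4d^2)$, and let $s=0$ if there is none. In the first case $\lambda_j(s)/\lambda_j(t)\le(2d)^{-2}$, and in the second case $S_s=0$. In both cases, the middle term of (10) is at most $Z_1(s)/(2d)$.

The choice of $s$ and the inequality $\Lambda_j(s+1)\le2\Lambda_j(s)$ give $\Lambda_j(t)\le8d^2K^2\Lambda_j(s)$. By (11) and Lemma 3,

$$D(s,t,\mu)\le d\log(1+K^2)+\sum_{k>j}\log\frac{\Lambda_k(t)}{\Lambda_k(s)}\le D_*:=C_d(1+\log K)(1+H_\Lambda(n)).$$

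Since $s,t,\mu$ are non-random, Lemma 4(i) gives $E[G(s,t,\mu)]\le D_*$. Now take $L^2$ norms in (10). The numbers $z_j=\max_{t\le n}(E[Z_j(t)^2])^{1/2}$ satisfy the hypothesis of (12) with $b=\sqrt{2D_*}$. Hence $E[Q_n]\le8d^2D_*$.

*(ii)* Define the stopping times $\tau_{j,m}=\inf\{t:\lambda_j(t)\ge2^m\}$, for $m\ge0$. They satisfy $2^m\le\lambda_j(\tau_{j,m})\le2^{m+1}$. Fix an integer $p\ge1$. For given $j$ and large $t$, set

$$m=\lfloor\log_2\lambda_j(t)\rfloor-p,\qquad s=\tau_{j,m}.\tag{13}$$

Then $s\le t$, and

$$\lambda_j(s)\le2^{1-p}\lambda_j(t),\qquad\lambda_j(t)\le2^{p+1}2^m\le2^{p+1}\lambda_j(s).\tag{14}$$

Both $m$ and $s$ tend to infinity with $t$.

Choose the least $p$ with $2^{1-p}\le(2d)^{-2}$. By Lemma 4(ii), there is an a.s. finite $t_*$ such that, for all $j$ and $t\ge t_*$,

$$G(s,t,2^m)\le3\log m+5D(s,t,2^m).$$

For $t\le n$, (11), (14) and Lemma 3 give $D(s,t,2^m)\le C_d(1+H_\lambda(n))$. Lemma 3 on $[0,n]$ also gives

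$$m\log 2\le\log\lambda_d(n)\le(1+\log_2\lambda_1(n))(1+H_\lambda(n)).$$

Hence, for large $n$ and $t_*\le t\le n$,

$$G(s,t,2^m)\le G_*:=C_d\big(H_\lambda(n)+\log\log\lambda_1(n)\big).$$

By (10), the numbers $z_j=\max_{t\le n}Z_j(t)$ satisfy the hypothesis of (12) with $b=\sqrt{2G_*}+\max_{t\le t_*}Z_1(t)$. Since $G_*\to\infty$, the claim follows.

*(iii)* Fix $\epsilon\in(0,1)$, and now choose $p$ with $2^{1-p}\le(\epsilon/d)^2$. For large $n$, put $t_0=n$, and let $t_j$ be the time $s$ that (13) assigns to the index $j$ and the time $t_{j-1}$, for $j=1,\dots,d$. Finally, let $m=\lfloor\log_2\lambda_1(t_d)\rfloor$ and $s=\tau_{1,m}\le t_d$. All these quantities tend to infinity with $n$.

By (6) with $M_j=V_{t_j}$ and (14),

$$\|S_s\|_{V_n^{-1}}\le\epsilon\|S_s\|_{V_{t_d}^{-1}}\le\epsilon\, Q_s^{1/2}.$$

Also $2^m\le\lambda_1(t_1)\le\epsilon\lambda_1(n)$, so that $V_n+2^mI\preceq(1+\epsilon)V_n$.

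The times $t_j$ cut $[s,n]$ into $d+1$ intervals. On each of them some eigenvalue grows by a factor of at most $2^{p+1}$. Lemma 3 therefore gives

$$D(s,n,2^m)\le\log\frac{\det V_n}{\det V_s}\le d(d+1)(p+2)(1+H^*_\lambda(n))=o(\log\log\lambda_1(n)).$$

By Lemma 4(ii), a.s. for large $n$,

$$Q_n^{1/2}\le\epsilon\, Q_s^{1/2}+\Big((1+\epsilon)\big(2+\epsilon+o(1)\big)\log\log\lambda_1(n)\Big)^{1/2}.$$

Part (ii) shows that $Q_s\le C_d\log\log\lambda_1(n)$ eventually, with $C_d$ independent of $\epsilon$. Let $\epsilon\downarrow0$ along a sequence. ∎

**Proof of Lemma 2.** We use the matrix martingales from Lemma 2 of den Boer and Zwart (2014), up to a constant factor:

$$J_n^{(1)}=\sum_{i\le n}\dot g(x_i^T\beta^{(0)})e_i\,x_ix_i^T,\qquad J_n^{(2)}=\sum_{i\le n}\big(|e_i|-E[|e_i|\mid\mathcal F_{i-1}]\big)x_ix_i^T.$$

Let $Y_n=\sum_{k=1}^2\|V_n^{-1/2}J_n^{(k)}V_n^{-1/2}\|_F$. Part (i) follows from Lemma 5.

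The coefficient of $x_ix_i^T$ in $F_n(\beta)$ is

$$(g\dot h)(x_i^T\beta)+\dot g(x_i^T\beta)\big(h(x_i^T\beta)-h(x_i^T\beta^{(0)})\big)-\dot g(x_i^T\beta)e_i.$$

If $\delta=\|\beta-\beta^{(0)}\|\le1$, this differs from $w_i-\dot g(x_i^T\beta^{(0)})e_i$ by at most $C\delta(1+|e_i|)$. Thus, for every $z$,

$$|z^T(F_n(\beta)-\mathcal I_n)z|\le|z^TJ_n^{(1)}z|+C\delta\big((1+\sigma)z^TP_nz+z^TJ_n^{(2)}z\big),$$

which proves (ii).

If $\lambda_1(n)\ge2$, then $\mathcal I_n\succeq w_-V_n/2$. Put $c=w_-/4$. By (ii), we can choose $\rho_0$ so that $Y_n\le\rho_0$ then implies $F_n(\beta)\succeq cV_n$ on $B_{\rho_0}$. Integration along segments shows that $l_n$ is injective on this ball and that, with $z=\beta-\beta^{(0)}$,

$$z^Tl_n(\beta)\le\|z\|_{V_n}\big(\|l_n(\beta^{(0)})\|_{V_n^{-1}}-c\|z\|_{V_n}\big).$$

Hence every root in $B_\rho$ satisfies $\|z\|\le R:=\|l_n(\beta^{(0)})\|_{V_n^{-1}}/(c\sqrt{\lambda_1(n)})$.

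If $R\le\rho$, then $z^Tl_n(\beta)\le0$ on the boundary of $B_\rho$. A continuous map with this property has a root in $B_\rho$ (den Boer and Zwart, 2014, Corollary 1), so $\Delta_n\le R$. If $R>\rho$, then $\Delta_n\le R$ trivially. ∎

**Proof of Theorem 1.** Since $\Delta_n\le1$, we may assume $L\ge2$. By Lemma 2(iii),

$$E[\Delta_n^2]\le\frac CL\,E\|l_n(\beta^{(0)})\|^2_{V_n^{-1}}+\rho_0^2\,P(Y_n>\rho_0).$$

The second term is at most $C/L$ by Lemma 2(i). For the first, apply Proposition 1(i) with $\xi_i$ a constant multiple of $g(x_i^T\beta^{(0)})e_i$. ∎

**Proof of Corollary 1.** Take $\Lambda_1(t)=(1+t)^\alpha$ and $\Lambda_j(t)=1+t$ for $j\ge2$. Then $H_\Lambda\le(\log2)/\alpha$. For $j\ge2$ and $n_0\le t\le n$,

$$(1+t)L_2(n)/n\le\lambda_j(t)\le1+t.$$

The design therefore follows $\Lambda$ up to time $n$ with tolerance $K=O(n/L_2(n))$. Apply Theorem 1 with $L=cn^\alpha$. ∎

**Proof of Theorem 2.** Letting $\mu\to\infty$ in Lemma 2(i) shows that $Y_n\to0$ a.s. Now combine Lemma 2(iii) with Proposition 1(ii). ∎

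**Proof of Theorem 3.** By Theorem 2, $\Delta_n\to0$ a.s. Thus a root exists for large $n$, it is unique by Lemma 2(iii), and it converges to $\beta^{(0)}$.

Write $l_n(\beta^{(0)})=\bar F_n(\hat\beta_n-\beta^{(0)})$, where $\bar F_n$ is the average of $F_n$ over the segment from $\beta^{(0)}$ to $\hat\beta_n$. Lemma 2(ii) gives $\mathcal I_n^{-1/2}\bar F_n\mathcal I_n^{-1/2}\to I$. The numerator in (7) is therefore $(1+o(1))\|l_n(\beta^{(0)})\|^2_{\mathcal I_n^{-1}}$.

This equals $(1+o(1))Q_n$, where $Q_n$ is formed from

$$\tilde x_i=(w_i/w_+)^{1/2}x_i,\qquad\xi_i=e_i\big/v(h(x_i^T\beta^{(0)}))^{1/2}.$$

The profile of $(\tilde x_i)$ is within a constant factor of $\lambda$. Lemma 3 and Proposition 1(iii) now show that the limit superior in (7) is at most 1.

For the reverse inequality, put $b_i=\tilde x_i[1]$ and $s_n^2=1+\sum_{i\le n}b_i^2$. Then $s_n^2\ge(w_-/w_+)\lambda_1(n)$, and $Q_n\ge(\sum_{i\le n}b_i\xi_i)^2/s_n^2$ by the Cauchy–Schwarz inequality. It suffices to verify the scalar LIL for $\sum b_i\xi_i$.

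We use the theorem of Stout (1970). It states that a martingale with predictable variance $\varsigma_n^2\to\infty$ a.s. has limit superior 1 a.s. after division by $(2\varsigma_n^2\log\log\varsigma_n^2)^{1/2}$, provided that its increments have predictable bounds that are $o(\varsigma_n/(\log\log\varsigma_n^2)^{1/2})$ a.s.

Fix $\gamma\in(2/r,1)$ and let $X_i=b_i\xi_i\mathbf 1\{|b_i\xi_i|>s_i^\gamma\}$. By (2),

$$E[|X_i|^p\mid\mathcal F_{i-1}]=O\big(b_i^2s_i^{-\gamma(r-p)}\big),\qquad p=1,2.$$

The case $p=2$ shows that the conditionally centered versions of $b_i\xi_i-X_i$ have $\varsigma_n\sim s_n$. They are bounded by $2s_i^\gamma$, so Stout's theorem applies to them. Since $1+\gamma(r-1)>2$, the case $p=1$ gives $E\sum_i|X_i|/s_i<\infty$. By Kronecker's lemma, truncation and centering change the sum by $o(s_n)$ a.s. This proves (7).

For the last assertion, compare $\lambda$ pathwise with the profile $\Lambda_j(t)=(1+t)^{\alpha_j}$, for which $H^*_\Lambda$ is bounded. On $[0,n]$ the two differ by a factor $K$ with $\log K=o(\log\log n)$, and Lemma 3 applies. ∎

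**Proof of Theorem 4.** In this proof, $c$ and $C$ depend only on $d$ and $\kappa$.

*Step 1: a non-random design.* Group the observations into rounds of $d'=d+1$, and put

$$\ell_i(m)=\frac{\Lambda_i(d'm)-1}{2d'}.$$

The increments of $\ell_i$ lie in $[0,1/2]$. The *base design* uses in round $m$ the vectors $(\ell_i(m)-\ell_i(m-1))^{1/2}u_i$, for $i=1,\dots,d$, followed by the zero vector.

For $d'm\le n\le d'(m+1)$ we have $1+\ell_i(m)\le\Lambda_i(n)\le2d'(1+\ell_i(m))$. A design therefore follows $\Lambda$ with tolerance $K_d=12d'$ whenever

$$\ell_i(m)/4\le\lambda_i(P_{d'm})\le24\,\ell_i(m)\quad\text{for all } i,m.\tag{15}$$

*Step 2: choice of the stalls.* Pass to a subsequence on which the indices $j<k$ are constant. The end times $t_a$ tend to infinity. So do the start times $s_a$, because $\Lambda_j(s_a)\ge\Lambda_1(t_a)/2$. Put

$$s'_a=\lceil s_a/d'\rceil,\quad t'_a=\lfloor t_a/d'\rfloor,\quad\Theta_a=\ell_j(s'_a),\quad\nu_a=\lfloor H_a/2\rfloor.$$

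Since $\log3<2$, after thinning and renumbering we may assume that

$$\Theta_a\ge1,\qquad\ell_j(t'_a)\le3\Theta_a,\qquad\ell_k(t'_a)\ge3^{\nu_a+1}\ell_k(s'_a),$$

$$\nu_a\ge4^{a+2},\qquad\ell_1(s'_{a+1})\ge4\ell_j(t'_a),$$

and that $\ell_1(2m)\le2\kappa\ell_1(m)$ for $m\ge s_1'$. We omit the index $a$ when working within one stall.

Let $m_0=s'$, and let $m_b$ be the first round with $\ell_k(m_b)\ge2\ell_k(m_{b-1})$. Writing $W_b=\ell_k(m_b)$, we have

$$2W_{b-1}\le W_b\le3W_{b-1},\qquad W_b\ge2^b\Theta,\qquad m_{\nu+1}\le t'.$$

For $1\le b\le\nu$, *block* $b$ consists of the rounds $m_{b-1}<m\le m_b$.

Put $N=\lceil2\Theta\rceil$, $m^*=m_\nu+N$ and $\Phi=\ell_1(m_\nu)/3\le\Theta$. We have $N\le2W_\nu$. Both $m_\nu$ and $m_{\nu+1}-m_\nu$ are at least $2W_\nu$, because the increments of $\ell_k$ are at most $1/2$. Hence $m^*\le\min(t',2m_\nu)$, and

$$\Theta\le\ell_j(m^*)\le3\Theta,\qquad\ell_1(m^*)\le6\kappa\Phi.\tag{16}$$

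Set $n_a=d'm_a^*\le t_a$. Note that $\Theta_{a+1}\ge4\Theta_a$ and $\Phi_{a+1}\ge4\Phi_a$.

*Step 3: the adaptive design.* We change the base design in two ways.

First, with $\omega_m=\ell_k(m)-\ell_k(m-1)$, the $k$-th vector of every round $m$ becomes $\sqrt{\omega_m}(u_k+p_mu_j)$. Let $\varepsilon_m$ be the error of that observation, and put

$$X_m=\sum_{i\le m}\sqrt{\omega_i}\,\varepsilon_i,\qquad\bar p_m=\frac1{\ell_k(m)}\sum_{i\le m}\omega_ip_i,$$

with $\bar p_m=0$ while $\ell_k(m)=0$. Outside the blocks, let $p_m=\bar p_{m-1}$. In block $b$, let

$$p_m=\bar p_{m_{b-1}}+\pi_b,\qquad\pi_b=-\operatorname{sign}(X_{m_{b-1}})\Big(\frac{\Theta}{\nu W_{b-1}}\Big)^{1/2}.$$

Within stall $a$ we have $\sum_b|\pi_b|\le4\nu_a^{-1/2}\le2^{-a}$. Thus $|p_m|\le1$ for all $m$.

Second, if $j>1$, the zero vector in each of the rounds $m_\nu<m\le m^*$ becomes

$$(\sqrt\Theta\,u_j+\sqrt\Phi\,u_1)/\sqrt N .$$

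Let $R_m$ be the non-random contribution of these vectors, over all stalls, to $P_{d'm}$. The resulting design is predictable, and all its vectors have norm at most 1.

*Step 4: the effect of a block.* Define

$$U_m=\sum_{i\le m}\omega_i(p_i-\bar p_m)^2,\qquad T_m=\sum_{i\le m}\sqrt{\omega_i}\,(p_i-\bar p_m)\varepsilon_i.$$

Both are constant outside the blocks, and $U_m$ is nondecreasing. Put $\vartheta_b=1-W_{b-1}/W_b\in[1/2,2/3]$. Over block $b$, the mean $\bar p$ changes by $\vartheta_b\pi_b$. Hence $U$ increases by $\pi_b^2\vartheta_bW_{b-1}=\vartheta_b\Theta/\nu$, which is non-random, and $T$ increases by

$$\vartheta_b\sqrt{\Theta/\nu}\,|\zeta_b|+(1-\vartheta_b)\pi_b(X_{m_b}-X_{m_{b-1}}),\qquad\zeta_b=\frac{X_{m_{b-1}}}{\sqrt{W_{b-1}}}.\tag{17}$$

The second terms in (17) are martingale differences with variance at most $\Theta/\nu$. The $\zeta_b$ are jointly Gaussian with unit variances, and their correlations lie in $[0,2^{-|b-b'|/2}]$. The Gaussian Poincaré inequality gives

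$$\operatorname{Var}\Big(\sum_b\vartheta_b|\zeta_b|\Big)\le\sum_{b,b'}2^{-|b-b'|/2}\le C\nu.$$

The increment of $T$ over one stall therefore has mean at least $\frac13\sqrt{\Theta\nu}$ and standard deviation at most $C\sqrt\Theta$. Since the $\Theta_a$ grow geometrically, adding the earlier stalls gives

$$E[T_{m^*}]\ge\tfrac13\sqrt{\Theta\nu},\qquad\operatorname{Var}(T_{m^*})\le C\Theta.\tag{18}$$

*Step 5: the eigenvalues.* Let $\Gamma_m=I+\bar p_mu_ju_k^T$ and $\mathcal D_m=\operatorname{diag}(\ell_1(m),\dots,\ell_d(m))$. The matrix $\Gamma_m$ maps $u_k$ to $u_k+\bar p_mu_j$ and fixes the other basis vectors. Consequently

$$P_{d'm}=\Gamma_mM_m\Gamma_m^T,\qquad M_m=\mathcal D_m+U_mu_ju_j^T+R_m.$$

Each stall adds at most $\Theta$ to $U$, and at most $2\Theta u_ju_j^T+2\Phi u_1u_1^T$ to $R$. By geometric growth, $U_m\le2\ell_j(m)$ and $R_m\preceq3\mathcal D_m$. Thus $\mathcal D_m\preceq M_m\preceq6\mathcal D_m$. Since $\Gamma_m$ and $\Gamma_m^{-1}$ have norm at most 2, (15) holds.

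*Step 6: the error.* Evaluate all quantities at round $m^*$, and write $n=d'm^*$. The matrix $M$ is non-random. We have

$$\sum_{i\le n}x_ie_i=\Gamma(Tu_j+Z),$$

where $Z$ is a centered Gaussian vector with covariance $\mathcal D+R\preceq M$. Because $k\ne1$, we have $\Gamma^{-1}u_1=u_1$. The first coordinate of $\hat\beta_n-\beta^{(0)}$ is therefore

$$\psi=M^{-1}[1,j]\,T+u_1^TM^{-1}Z.$$

We claim that

$$c(\ell_1\ell_j)^{-1/2}\le|M^{-1}[1,j]|\le(\ell_1\ell_j)^{-1/2}.\tag{19}$$

The upper bound follows from $M^{-1}\preceq\mathcal D^{-1}$. For $j=1$, the lower bound follows from $M\preceq6\mathcal D$. For $j>1$, the only off-diagonal entries of $M$ are $M[1,j]=M[j,1]\ge\sqrt{\Theta\Phi}$. Hence

$$|M^{-1}[1,j]|\ge\frac{M[1,j]}{M[1,1]\,M[j,j]}\ge\frac{\sqrt{\Theta\Phi}}{36\,\ell_1\ell_j},$$

and (16) gives the claim.

By (16), (18) and (19),

$$(E\psi)^2\ge c\nu/\ell_1\ge cH_a/\Lambda_1(n_a),\qquad\operatorname{Var}(\psi)\le C/\ell_1.$$

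This proves the bound on the bias. Chebyshev's inequality gives $P(|\psi|<|E\psi|/2)\le C/\nu_a$, which is summable in $a$. The a.s. bound follows from the Borel–Cantelli lemma. ∎

**Proof of Corollary 2.** Under the base design, the first coordinate of the error after round $m$ is distributed, as a process in $m$, like $\mathcal W(\ell_1(m))/\ell_1(m)$ for a Brownian motion $\mathcal W$. Its variance is $1/\ell_1(m)$, which proves (i) if $H_\Lambda$ is bounded. The times $\ell_1(m)$ have bounded gaps, so the LIL for $\mathcal W$ proves (ii) if $H_\Lambda(n)\le\log\log\Lambda_1(n)$ for all large $n$.

In the remaining cases, choose times $n'_a\to\infty$ with $H_\Lambda(n'_a)\to\infty$. For (ii), require also that $H_\Lambda(n'_a)>\log\log\Lambda_1(n'_a)$. Apply Theorem 4 to stalls that attain $H_\Lambda(n'_a)$. Since $n_a\le n'_a$, we have $H_a\ge H_\Lambda(n_a)$, and for (ii) also $H_a\ge\log\log\Lambda_1(n_a)$. This proves (i) and (ii).

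The final equivalence follows from (i) and Proposition 1(i). ∎

**Proof of Corollary 3.** Put $t_0=0$ and $b_0=1$. Choose $t_1<t_2<\cdots$ increasing so fast that $b_a=2K_dL_2(t_a)$ satisfies $t_{a-1}\le b_a\le t_a/4$. Define $\Lambda_1(t)=(1+t)^\alpha$, $\Lambda_j(t)=1+t$ for $j\ge3$, and

$$\Lambda_2(t)=\min\{b_a,\ b_{a-1}+t-t_{a-1}\},\qquad t_{a-1}\le t\le t_a.$$

For $a\ge2$ and $t$ in this interval, the monotonicity assumptions on $L_2$ give

$$2K_dL_2(t)\le\min\{b_a,\ b_{a-1}t/t_{a-1}\}\le\Lambda_2(t).$$

It follows that $\Lambda$ is a profile, and that every design following it with tolerance $K_d$ satisfies the assumptions of Corollary 1.

The function $\Lambda_2$ is constant on $[\lceil2b_a\rceil,t_a]$. This gives a stall with $(j,k)=(2,3)$ and length $\log(t_a/L_2(t_a))-O(1)$. Apply Theorem 4, and use $n_a/L_2(n_a)\le t_a/L_2(t_a)$. ∎

## Appendix: auxiliary results

Lemma 3 extends the control given by (3) to arbitrary intervals. Lemma 4 bounds the noise collected after a given time. Its recursion is that of Lai and Wei (1982), and part (i) is a regularized form of the argument for Proposition 2 of den Boer and Zwart (2014). Part (ii) combines a truncation in the manner of Fuk and Nagaev (1971) with a union bound over geometric scales. For bounded increments and $\tau_m=0$, Janz (2026) has a related bound with sharper constants. Lemma 5 is used in the proof of Lemma 2.

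**Lemma 3.** *Let $\Lambda$ be a profile. For $s\le t\le n$ and $j<k$,*

$$\log\frac{\Lambda_k(t)}{\Lambda_k(s)}\le\Big(1+\log_2\frac{\Lambda_j(t)}{\Lambda_j(s)}\Big)(1+H_\Lambda(n)).$$

*With $H^*_\Lambda$ in place of $H_\Lambda$, this holds for all $j,k$. If a profile $\Lambda'$ is within a factor $K$ of $\Lambda$ on $[0,n]$, then $H^*_{\Lambda'}(n)\le5(1+\log K)(1+H^*_\Lambda(n))$.*

*Proof.* Partition $\{s,\dots,t\}$ into intervals according to the value of $\lfloor\log_2(\Lambda_j(\cdot)/\Lambda_j(s))\rfloor$. Within each interval, $\log\Lambda_k$ increases by at most $H_\Lambda(n)$. In the single step from one interval to the next, it increases by at most $\log2$. This proves the first claim. The argument for $H^*_\Lambda$ is the same, and the case $j=k$ is trivial.

If $\Lambda'_j(t)\le2\Lambda'_j(s)$, then $\Lambda_j(t)\le2K^2\Lambda_j(s)$. Hence

$$\log\frac{\Lambda'_k(t)}{\Lambda'_k(s)}\le2\log K+(2+2\log_2K)(1+H^*_\Lambda(n)),$$

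which gives the last claim. ∎

**Lemma 4.** *Let $(\xi_i)$ be as in Proposition 1, and define $G$ and $D$ by (9).*

*(i) For non-random $s\le t$ and $\mu>0$, $\ E[G(s,t,\mu)]\le E[D(s,t,\mu)]$.*

*(ii) Suppose that $(\xi_i)$ satisfies (2). Let $(\tau_m)$ be a.s. finite stopping times, and let $0<\epsilon\le1$. Then a.s., for all large $m$ and all $t\ge\tau_m$,*
$$G(\tau_m,t,2^m)\le(2+\epsilon)\log m+5D(\tau_m,t,2^m).$$

*Proof.* Fix a stopping time $\tau$ and $\mu>0$. Write $G_t=G(\tau,t,\mu)$, $D_t=D(\tau,t,\mu)$, and

$$R_t=(V_t+\mu I)^{-1},\qquad q_t=x_t^TR_tx_t,\qquad a_t=x_t^TR_t(S_{t-1}-S_\tau).$$

The rank-one update formulas give

$$R_{t-1}=R_t+\frac{R_tx_tx_t^TR_t}{1-q_t},\qquad1-q_t=\frac{\det R_t}{\det R_{t-1}}.\tag{20}$$

For $t>\tau$ it follows that

$$G_t\le G_{t-1}-a_t^2+\eta_t,\qquad\eta_t=2a_t\xi_t+q_t\xi_t^2,\tag{21}$$

and that $\sum_{\tau<i\le t}q_i\le D_t$. Moreover $q_t\le1/\mu$ and $a_t^2\le q_tG_{t-1}$. The variables $a_t$, $q_t$ and $D_t$ are predictable. Summing (21) with $\tau=s$ and taking expectations proves (i).

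For (ii), fix $\delta\in(0,1]$ and numbers $y,\theta$ with $1\le\theta\le e^{-\delta}y/2$. We first show that

$$P\big(\exists t\ge\tau:\ D_t\le y,\ G_t>y+3D_t\big)\le e^{-\theta}+\sigma_r(5\theta/\delta)^r(\mu y)^{1-r/2}.\tag{22}$$

Put $\gamma=\theta/y\le e^{-\delta}/2$. The function $f(z)=e^{\min(z,\delta)}$ is 3-Lipschitz, and $f(z)\le1+z+e^\delta z^2/2$ for all real $z$. Therefore

$$E[f(\gamma\eta_t)\mid\mathcal F_{t-1}]\le1+2e^\delta\gamma^2a_t^2+3\gamma q_t\le\exp(\gamma a_t^2+3\gamma q_t).$$

By Ville's maximal inequality for nonnegative supermartingales, outside an event of probability at most $e^{-\theta}$,

$$\sum_{\tau<i\le t}\big(\min(\eta_i,\delta/\gamma)-a_i^2\big)\le y+3D_t\quad\text{for all } t\ge\tau.\tag{23}$$

Call $t>\tau$ *exceptional* if $D_t\le y$, $G_{t-1}\le4y$ and $\eta_t>\delta/\gamma$. At such a time,

$$\delta/\gamma<\eta_t\le4\sqrt{yq_t}\,|\xi_t|+q_t\xi_t^2,$$

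which forces $\sqrt{q_t}\,|\xi_t|>\delta\sqrt y/(5\theta)$. By the conditional Markov inequality, the probability that an exceptional time exists is at most

$$\sigma_r\Big(\frac{5\theta}{\delta\sqrt y}\Big)^rE\sum_{t>\tau}q_t^{r/2}\mathbf 1\{D_t\le y\}\le\sigma_r\Big(\frac{5\theta}{\delta\sqrt y}\Big)^r\mu^{1-r/2}\,y.$$

Suppose that (23) holds and that no time is exceptional. We argue by induction over the times $t$ with $D_t\le y$, starting from $G_\tau=0$. If $G_{t-1}\le4y$, then $\eta_t\le\delta/\gamma$. So no truncation has occurred in (23) up to time $t$, and (21) gives $G_t\le y+3D_t\le4y$. This proves (22).

Now choose $\delta$ with $e^\delta=(1+\epsilon/2)/(1+\epsilon/4)$. For integers $m\ge3$ and $i\ge0$, apply (22) with

$$\tau=\tau_m,\qquad\mu=2^m,\qquad y=2^i(2+\epsilon)\log m,\qquad\theta=(1+\epsilon/4)\log m+i.$$

These values are admissible, because $1\le\theta\le2^i(1+\epsilon/4)\log m=e^{-\delta}y/2$. The right side of (22) is summable over $(m,i)$. Thus a.s., for all large $m$, none of the events in (22) occurs.

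Given $t\ge\tau_m$, take the least $i$ with $D_t\le y$. Then $y\le(2+\epsilon)\log m+2D_t$, and (ii) follows. ∎

**Lemma 5.** *Let $(\xi_i)$ be as in Proposition 1, and put $J_n=\sum_{i\le n}\xi_ix_ix_i^T$. For all $\mu,\epsilon>0$,*

$$P\big(\exists n:\ \lambda_1(n)\ge\mu,\ \|V_n^{-1/2}J_nV_n^{-1/2}\|_F>\epsilon\big)\le\frac{4d}{\mu\epsilon^2}.$$

*Proof.* Let $R_n$ and $q_n$ be as in the previous proof, and put $\phi_n=\operatorname{tr}(R_nJ_nR_nJ_n)$. For symmetric $J$ and $0\preceq R\preceq R'$,

$$\operatorname{tr}(RJRJ)\le\operatorname{tr}(R'JRJ)\le\operatorname{tr}(R'JR'J).\tag{24}$$

Since $R_n$ is predictable and $R_n\preceq R_{n-1}$, this gives $E[\phi_n\mid\mathcal F_{n-1}]\le\phi_{n-1}+q_n^2$. By (20) and $\|x_n\|\le1$,

$$q_n^2\le\|R_nx_n\|^2\le\operatorname{tr}R_{n-1}-\operatorname{tr}R_n.$$

Thus $\phi_n+\operatorname{tr}R_n$ is a nonnegative supermartingale with initial value $d/(1+\mu)$.

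If $\lambda_1(n)\ge\mu$, then $V_n^{-1}\preceq2R_n$, and (24) gives $\|V_n^{-1/2}J_nV_n^{-1/2}\|_F^2\le4\phi_n$. The claim follows from Ville's inequality. ∎

## References

Chang, Y. I., Strong consistency of maximum quasi-likelihood estimate in generalized linear models via a last time. *Statistics & Probability Letters*, 45(3): 237–246, 1999.

Chen, K., Hu, I., and Ying, Z., Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *The Annals of Statistics*, 27(4): 1155–1163, 1999.

de la Peña, V. H., Lai, T. L., and Shao, Q. M., *Self-Normalized Processes: Limit Theory and Statistical Applications*. Springer, 2009.

den Boer, A. V. and Zwart, B., Mean square convergence rates for maximum quasi-likelihood estimators. *Stochastic Systems*, 4(2): 375–403, 2014.

Fuk, D. Kh. and Nagaev, S. V., Probability inequalities for sums of independent random variables. *Theory of Probability and its Applications*, 16(4): 643–660, 1971.

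Janz, D., Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J., Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

Koval', V. A., The law of the iterated logarithm for matrix-normed sums of independent random variables and its applications. *Matematicheskie Zametki*, 72(3): 363–369, 2002.

Lai, T. L. and Wei, C. Z., Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10(1): 154–166, 1982.

Lattimore, T., A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of the 36th Conference on Learning Theory*, 2023.

Stout, W. F., A martingale analogue of Kolmogorov's law of the iterated logarithm. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 15: 279–290, 1970.

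Wei, C. Z., Asymptotic properties of least-squares estimates in stochastic regression models. *The Annals of Statistics*, 13(4): 1498–1508, 1985.

Whitehouse, J., Wu, Z. S., and Ramdas, A., Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2023.

Yin, C., Zhang, H., and Zhao, L., Rate of strong consistency of maximum quasi-likelihood estimator in multivariate generalized linear models. *Communications in Statistics – Theory and Methods*, 37(19): 3115–3123, 2008.
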